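# Estimating Kemeny's Constant of Large Directed Graphs in Optimal Time, Given a Spectral Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Kemeny's constant $K$ is the expected time that a random walk needs to reach a target drawn from its stationary distribution. For a strongly connected aperiodic digraph with $n$ nodes, Xia and Zhang estimate $K$ to relative error $\epsilon$ in $O(\epsilon^{-3}l^4n^{1/2}\log^{3/2}n)$ time, where $l$ is at least of the order of the relaxation time. We determine the optimal cost of this task on large digraphs. Given an upper bound $T\ge2$ on the relaxation time, our algorithm has failure probability at most $\delta$ and runs in $O(\epsilon^{-2}T\log T\log(1/\delta))$ time, provided that $n\ge T\log^4(1/\epsilon)$. For smaller $n$, the factor $\log T$ becomes $\log T+\log^4(1/\epsilon)$. For $T\ge48$, $\epsilon\le1/100$, $\delta\le1/10$ and infinitely many $n$, we prove a query lower bound that matches up to a constant factor. We also give an algorithm that needs no spectral information and has expected running time $O(\epsilon^{-2}K\log(1/\delta))$ on every strongly connected digraph.

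## 1 Introduction

Random walks are a basic tool of network analysis, and many of their applications depend on the hitting time $H_{ij}$, the expected number of steps from node $i$ to node $j$. Averaging $H_{ij}$ over a stationary target $j$ gives a number $K$ that does not depend on $i$. This number is Kemeny's constant. It is used to measure connectivity, to rank edges, and to analyze noisy consensus protocols; see [20] for references.

Exact evaluation of $K$ by matrix inversion is too expensive on large networks, which has led to a series of approximation algorithms [9, 10, 11, 21, 22]. These are analyzed for undirected graphs. For digraphs, the main theorem of Xia and Zhang [20] states that their algorithm ImprovedMC attains relative error $O(\epsilon)$, with high probability, in time

$$O\big(\epsilon^{-3}l^4n^{1/2}\log^{3/2}n\big),\qquad l=\left\lceil\frac{\log\big(3/(\epsilon(1-\lambda))\big)}{\log(1/\lambda)}\right\rceil. \tag{1}$$

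Here $\lambda$ is the second largest eigenvalue modulus of the transition matrix, and $1/(1-\lambda)$ is the relaxation time.

The factor $n^{1/2}$ in (1) can be removed by known estimators for spectral sums [4, 7, 12], as Section 2.3 explains. The resulting cost is still quadratic in $l$. A fraction $1/l$ of the nodes can account for a constant share of $K$, so about $l$ starting nodes must be tried, and each of them is followed for $l$ steps.

Our algorithm CreditMC avoids this cost. A walk starts with a random amount of credit, pays one unit for each step, and earns more credit whenever it returns to its starting node. Most walks therefore stop almost at once. The cycle lemma gives the exact probability that a return is observed under this rule, so early stopping causes no bias.

The contributions of this paper are as follows. All digraphs are strongly connected.

- **A faster algorithm (Theorem 4.5).** Given $T\ge\max\{2,1/(1-\lambda)\}$, we estimate $K$ to relative error $\epsilon$, with probability at least $1-\delta$, in time $O(\epsilon^{-2}T\log T\log(1/\delta))$ when $n\ge T\log^4(1/\epsilon)$. For all $n$, the bound holds with $\log T+\log^4(1/\epsilon)$ in place of $\log T$. It is enough that the eigenvalues other than $1$ lie at distance at least $1/T$ from $1$, so periodic digraphs are also covered.
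- **An algorithm without spectral input (Theorem 4.4).** Spanning tree sampling attains the same guarantee in expected time $O(\epsilon^{-2}K\log(1/\delta))$. The earlier bound for this approach [20] contains a factor exponential in the diameter.
- **A matching lower bound (Theorem 5.3).** For $T\ge48$, $\epsilon\le1/100$, $\delta\le1/10$ and infinitely many $n$, every algorithm needs $\Omega(\epsilon^{-2}T\log T\log(1/\delta))$ queries in the worst case. This holds even if one query returns all in-neighbours and out-neighbours of a node.

The choice $T=2l$ is admissible. With $\delta=1/n$ and $n\ge2l\log^4(1/\epsilon)$, the bound (1) thus improves to $O(\epsilon^{-2}l\log(2l)\log n)$. The results are theoretical, and the constants are not optimized.

## 2 Preliminaries

### 2.1 Notations and Access Model

Let $G=(V,E)$ be a strongly connected digraph with $n\ge2$ nodes. Its random walk has transition matrix $P$ and stationary distribution $\pi$. We write $P_{-s}$ for $P$ without row and column $s$, and $\mathbf 1$ for the all-ones vector. The symbol $\log$ has base $2$, and all implied constants are absolute.

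Let $\lambda_1=1,\lambda_2,\dots,\lambda_n$ be the eigenvalues of $P$, with algebraic multiplicity. Put

$$\mu_i=1-\lambda_i,\qquad \lambda=\max_{i\ge2}|\lambda_i|,\qquad \theta=\max_{i\ge2}|\mu_i|^{-1}.$$

Then $\theta\le1/(1-\lambda)$, and $\theta$ is finite even if $G$ is periodic.

An algorithm knows $V=\{1,\dots,n\}$. An arithmetic operation, a uniform random integer, and a random step from a given node each cost unit time. Our algorithms use no other access to $G$, so Sections 3 and 4 apply to every finite irreducible Markov chain.

### 2.2 Hitting Time and Kemeny's Constant

We take $H_{ii}=0$ and write $H_s=\sum_i\pi_iH_{is}$. The fundamental matrix $F=(I-P+\mathbf 1\pi^\top)^{-1}-\mathbf 1\pi^\top$ satisfies [14]

$$(I-P)F=I-\mathbf 1\pi^\top,\qquad \pi_jH_{ij}=F_{jj}-F_{ij}. \tag{2}$$

For every node $u$,

$$K=\sum_j\pi_jH_{uj}=\sum_s\pi_sH_s=\operatorname{Tr}F=\sum_{i\ge2}\frac1{\mu_i}. \tag{3}$$

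Since $|\lambda_i|\le1$, we have $\operatorname{Re}(1/\mu_i)\ge1/2$. Hence $K\ge(n-1)/2\ge n/4$.

We also use the following formula of Xia and Zhang [20]:

$$W_s:=\operatorname{Tr}\big((I-P_{-s})^{-1}\big)=K+H_s. \tag{4}$$

It does not require aperiodicity. Indeed, it is the sum over $i\neq s$ of the classical identity $((I-P_{-s})^{-1})_{ii}=\pi_i(H_{is}+H_{si})$ [1, Chapter 2].

### 2.3 Existing Methods

**Methods based on truncated random walks.** The algorithms in [10, 20, 21] estimate $\sum_{t=0}^l(\operatorname{Tr}P^t-1)$ by counting returns of walks of length $l$. One can instead draw a new uniform starting node for each walk, as is done for other spectral sums in [4, 7, 12]. For constant failure probability, Hoeffding's inequality then gives time $O(\epsilon^{-2}l^3)$. When $l\le n$, bounding the variance of a count by $l$ times its mean improves this to $O(\epsilon^{-2}l^2)$. This is the best bound independent of $n$ that we know how to obtain from earlier estimators.

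**Methods based on spanning trees.** Wilson's algorithm [19] starts from the tree $\{s\}$. It repeatedly runs a walk from a node outside the tree until the tree is hit, and attaches the loop erasure of that walk. Its expected number of steps is $W_s$. The algorithm TreeMC [20] combines this fact with (4). Its guarantee uses $O(\epsilon^{-2}\Delta^2d_{\max}^{2\Delta}\log^3n)$ trees, where $\Delta$ is the diameter and $d_{\max}$ is the maximum out-degree, and it needs $\pi$ in advance.

## 3 Theoretical Results

### 3.1 Approximation of Kemeny's Constant by a Randomly Truncated Sum

We begin with two elementary consequences of (2).

**Lemma 3.1.** *We have $\theta\le K$. Moreover, for every integer $L\ge1$,*

$$\sum_{t=0}^{L-1}\operatorname{Tr}P^t\le L+2K.$$

*Proof.* Let $y$ be a left eigenvector of $P$ for $\lambda_i\ne1$. Then $y^\top\mathbf 1=0$ and $y^\top F=y^\top/\mu_i$. By (2), $y$ is also a left eigenvector of the matrix $(\pi_vH_{uv})_{u,v}$, with eigenvalue $-1/\mu_i$. That matrix is nonnegative with row sums $K$, so $|\mu_i|^{-1}\le K$.

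Next, (2) gives $\sum_{t<L}(P^t-\mathbf 1\pi^\top)=(I-P^L)F$. Taking traces,

$$\sum_{t<L}\operatorname{Tr}P^t-L=\sum_{u,v}P^L_{uv}(F_{uu}-F_{vu})=\sum_{u,v}\pi_uP^L_{uv}H_{vu}.$$

Averaging $H_{vu}\le H_{vz}+H_{zu}$ over $z\sim\pi$ gives $H_{vu}\le K+H_u$. By (3), the last sum is at most $2K$. ∎

For undirected graphs the $\mu_i$ with $i\ge2$ are positive, and $\sum_{i\ge2}\mu_i^{-2}\le\theta K$ is immediate. For digraphs, (3) controls only the real parts of the numbers $1/\mu_i$. The nonnegativity of $P$ restores the inequality up to a constant.

**Lemma 3.2.** *The sum $S=\sum_{i\ge2}|\mu_i|^{-2}$ satisfies $S\le64\,\theta K$.*

*Proof.* For $x>0$ let

$$f(x)=\sum_{t\ge0}\frac{\operatorname{Tr}P^t}{(1+x)^{t+1}}=\frac1x+\sum_{i\ge2}\frac{\operatorname{Re}\mu_i+x}{|\mu_i+x|^2}.$$

The first expression shows that $f$ is decreasing. Since $\operatorname{Re}\mu_i\ge0$, we have $|\mu_i+x|\ge|\mu_i|$. Thus $f(x)\le1/x+K+xS$. At $x=1/\theta$ we also have $|\mu_i+x|\le2|\mu_i|$. Therefore

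$$\theta+\frac S{4\theta}\le f\Big(\frac1\theta\Big)\le f\Big(\frac1{8\theta}\Big)\le8\theta+K+\frac S{8\theta}.$$

It follows that $S\le8\theta(K+7\theta)$, and Lemma 3.1 completes the proof. ∎

Fix $T\ge\max\{2,\theta\}$ and let $h=\lceil4T\rceil$. Let $\Lambda_0=0,\Lambda_1,\Lambda_2,\dots$ be the partial sums of independent uniform variables on $\{1,\dots,h\}$. Define

$$K_b=\mathbb E\sum_{t=0}^{\Lambda_b}(\operatorname{Tr}P^t-1),\qquad w_b(t)=\Pr(\Lambda_{b-1}<t\le\Lambda_b),\qquad D_b=\sum_{t=1}^{bh}w_b(t)\operatorname{Tr}P^t.$$

Then $K_0=n-1$ and $K_b-K_{b-1}=D_b-(h+1)/2$, so

$$K_r=n-1-\frac{r(h+1)}2+\sum_{b=1}^rD_b. \tag{5}$$

**Lemma 3.3.** *For $b\ge0$ we have $|K-K_b|\le2^{6-b}K$. For $b\ge1$ we have $0\le D_b\le h+2^{8-b}K$.*

*Proof.* Let

$$\phi_h(z)=\frac{z+\dots+z^h}h=\frac{z(1-z^h)}{h(1-z)}.$$

For $i\ge2$ we have $|\phi_h(\lambda_i)|\le1/(2T|\mu_i|)\le1/2$. Also $\operatorname{Tr}P^t-1=\sum_{i\ge2}\lambda_i^t$, whether or not $P$ is diagonalizable. Summing the geometric series gives, for $b\ge1$,

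$$|K-K_b|=\Big|\sum_{i\ge2}\frac{\lambda_i\,\phi_h(\lambda_i)^b}{\mu_i}\Big|\le\frac{2^{-b}S}{T}\le2^{6-b}K.$$

The case $b=0$ follows from $0\le n-1\le2K$. The bounds on $D_b$ follow from its definition and from $D_b=K_b-K_{b-1}+(h+1)/2$. ∎

### 3.2 Alternative Formula for Return Probabilities

Consider a walk from a node $v$, and let $\tau_1<\tau_2<\cdots$ be its return times to $v$. Fix an integer $k\ge1$, and draw $c$ uniformly from $\{1,\dots,k\}$, independently of the walk. Define the event

$$\mathcal A_j=\{\tau_i<c+k(i-1)\text{ for all }1\le i\le j\}.$$

Suppose the walk starts with credit $c$, pays $1$ per step, and receives $k$ after each return. Then $\mathcal A_j$ says that its credit stays positive through the $j$th return.

We use the cycle lemma of Dvoretzky and Motzkin [6]. It states that if a cyclic word with entries $\pm1$ has sum $d>0$, then exactly $d$ starting positions make all nonempty partial sums positive.

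**Lemma 3.4.** *For positive integers $j,t$ with $t<kj$,*

$$\Pr(\tau_j=t,\ \mathcal A_j)=\frac{kj-t}{kj}\,\Pr(\tau_j=t).$$

*Proof.* Put $\tau_0=0$. The excursion lengths $\xi_i=\tau_i-\tau_{i-1}$ are independent and identically distributed. Fix values $\xi_1,\dots,\xi_j$ with sum $t$, and form the cyclic word

$$(+1)^k(-1)^{\xi_1}(+1)^k(-1)^{\xi_2}\cdots(+1)^k(-1)^{\xi_j},$$

where exponents denote repetition.

A position holding $+1$ is specified by a pair $(i,c)$. Here $i$ is the index of its run, and $c\in\{1,\dots,k\}$ counts the entries from this position to the end of the run. The partial sums from this position are all positive exactly when the cyclic shift $(\xi_i,\xi_{i+1},\dots,\xi_{i-1})$ satisfies $\mathcal A_j$ with initial credit $c$. A position holding $-1$ never has this property.

By the cycle lemma, exactly $kj-t$ of the $kj$ pairs $(i,c)$ are successful. Cyclic shifts preserve both the law of $(\xi_1,\dots,\xi_j)$ and the event $\tau_j=t$. Averaging over the shifts proves the claim. ∎

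## 4 Algorithm Design

### 4.1 Algorithm Based on Random Walks with Credit

#### 4.1.1 Simulation of one walk

Algorithm 1 estimates a weighted sum of traces. It chooses the credit rate $k$ at random, and it counts a return only if the average excursion length so far is comparable to $k$.

**Algorithm 1: Probe$(w,L)$**

*Input:* an integer $L\ge1$ and weights $w:\{1,\dots,L\}\to[0,1]$.

1. Draw $k\in\{2,4,8,\dots\}$, choosing $2^i$ with probability $2^{-i}$. If $k\ge4L$, return $0$.
2. Draw $v\in V$ and $c\in\{1,\dots,k\}$ uniformly. Set $x\gets v$, $j\gets0$, $t\gets1$, $Y\gets0$.
3. While $t\le L$ and $t<c+kj$:
   - Move $x$ by one random step.
   - If $x=v$, set $j\gets j+1$.
   - If $x=v$ and $kj/4<t\le kj/2$, add $w(t)\,k^2j/(kj-t)$ to $Y$.
   - Set $t\gets t+1$.
4. Return $Y$.

**Lemma 4.1.** *The output of Probe$(w,L)$ satisfies*

$$\mathbb EY=\frac1n\sum_{t=1}^Lw(t)\operatorname{Tr}P^t,\qquad 0\le Y\le8L.$$

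*Its expected running time is $O\big(\log(4L)\,(L+K)/n\big)$.*

*Proof.* Regard the simulated walk as an initial segment of an infinite walk from $v$ that is independent of $(k,c)$. The $j$th return is observed exactly when $\tau_j\le L$ and $\mathcal A_j$ holds.

Fix $1\le j\le t\le L$. Exactly one power of two $k$ satisfies $2t/j\le k<4t/j$, and it lies in $[2,4L)$. It is drawn with probability $1/k$. By Lemma 3.4, the expected contribution of the pair $(j,t)$, given $v$, is

$$\frac1k\cdot\frac{kj-t}{kj}\Pr\nolimits_v(\tau_j=t)\cdot w(t)\frac{k^2j}{kj-t}=w(t)\Pr\nolimits_v(\tau_j=t).$$

Since $\sum_j\Pr_v(\tau_j=t)=P^t_{vv}$, the formula for $\mathbb EY$ follows.

A counted return adds at most $2k$ to $Y$, because $t\le kj/2$. Its index satisfies $j<4t/k\le4L/k$. Hence $Y\le8L$.

Finally, let $J$ be the number of visits of the infinite walk to $v$ at times $0,\dots,L-1$. The algorithm makes at most $kJ$ steps, and $J$ is independent of $k$. Lemma 3.1 gives $\mathbb EJ\le(L+2K)/n$. Each of the at most $\log(4L)$ admissible values of $k$ therefore contributes at most $(L+2K)/n$ to the expected number of steps. The setup takes expected constant time, which is absorbed because $K\ge n/4$. ∎

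#### 4.1.2 Choice of the sample sizes

The expected cost of a probe grows with $K/n$, while the number of probes needed falls with $K/n$. We calibrate the sample size with a stopping rule in the manner of Dagum, Karp, Luby and Ross [5]. As in multilevel Monte Carlo [8], the later terms of (5) receive fewer samples. Below, $C$ is a sufficiently large absolute constant.

**Algorithm 2: CreditMC$(G,T,\epsilon)$**

1. Set $h\gets\lceil4T\rceil$ and $r\gets\lceil\log(1/\epsilon)\rceil+7$. Tabulate $w_1,\dots,w_r$.
2. Draw independent copies $X_1,X_2,\dots$ of $1+\text{Probe}(1,7h)$ until their sum is at least $h$. Let $M$ be the number of copies drawn.
3. For $b=1,\dots,r$, let $\bar Y_b$ be the mean of $N_b=\lceil CM\epsilon^{-2}b^{-2}\rceil$ new independent calls of Probe$(w_b,bh)$.
4. Return $\hat K=n-1-r(h+1)/2+n\sum_{b=1}^r\bar Y_b$.

**Theorem 4.2.** *Let $T\ge\max\{2,\theta\}$ and $0<\epsilon\le1/2$, and suppose that*

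$$4K\ge T\log^4(1/\epsilon). \tag{6}$$

*Then CreditMC has expected running time $O(\epsilon^{-2}T\log T)$, and $|\hat K-K|\le\epsilon K$ with probability at least $24/25$.*

*Proof.* We have $h\le5T$ and $r\le9\log(1/\epsilon)$. Thus $\epsilon r=O(1)$, and (6) gives $hr^4=O(K)$.

*Calibration.* Let $A=\sum_{t=0}^{7h}\operatorname{Tr}P^t$, so that $\mathbb EX_i=A/n$. Lemmas 3.1 and 3.3 give

$$K/2\le K_7\le A\le7h+1+2K=O(K).$$

Since $1\le X_i\le57h$, the stopping time $M$ is bounded and the stopped sum is at most $58h$. Wald's identity gives

$$\mathbb EM\le58hn/A\le116\,hn/K. \tag{7}$$

For $m>0$, the event $M\le m$ implies $\sum_{i\le m}X_i\ge h$. By Markov's inequality it has probability at most $mA/(nh)$. Hence $M>hn/(50A)$ with probability at least $49/50$.

*Accuracy.* Condition on such a value of $M$. By (5) and Lemma 4.1, the mean of $\hat K$ is $K_r$. The output of Probe$(w_b,bh)$ lies in $[0,8bh]$, so its second moment is at most $8bhD_b/n$. Using Lemma 3.3 and $\sum_{b\ge1}b^32^{-b}=26$, we obtain

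$$\operatorname{Var}\hat K\le\sum_{b=1}^r\frac{8nbhD_b}{N_b}\le\frac{400A\epsilon^2}C\sum_{b=1}^rb^3D_b\le\frac{400A\epsilon^2}C\big(hr^4+26\cdot2^8K\big).$$

Both $A$ and $hr^4$ are $O(K)$. For large $C$ the variance is therefore at most $\epsilon^2K^2/200$. Chebyshev's inequality gives $|\hat K-K_r|\le\epsilon K/2$ with conditional probability at least $49/50$. Lemma 3.3 gives $|K_r-K|\le\epsilon K/2$.

*Running time.* The laws of $\Lambda_1,\dots,\Lambda_r$, and hence the weights, can be computed by prefix sums in time $O(r^2h)=O(\epsilon^{-2}h)$. By Lemma 4.1 and $rh=O(K)$, a probe of length $bh$ with $b\le r$ has expected cost $O((K/n)\log(4bh))$. Step 2 thus has expected cost $O(h\log h)$, by Wald's identity and (7).

Since $M\ge1$ and $\epsilon r=O(1)$, we have $N_b=O(M\epsilon^{-2}b^{-2})$. The expected cost of Step 3 is then

$$O\Big(\epsilon^{-2}\,\mathbb EM\cdot\frac Kn\sum_{b\ge1}\frac{\log(4bh)}{b^2}\Big)=O(\epsilon^{-2}h\log h).\qquad∎$$

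### 4.2 Algorithm Based on Tree Sampling with a Stationary Root

When (6) fails, $K$ is small enough that we can afford whole spanning trees. We use two published results, both valid for every finite irreducible chain.

- **Exact sampling** (Wilson [19]; Propp and Wilson [16]). Using random steps from chosen nodes, one can sample a node with law exactly $\pi$ in expected time $O(\sum_{i,j}\pi_i\pi_jH_{ij})=O(K)$. No other information about the chain is needed.
- **Running time of Wilson's algorithm** (Marchal [13]). For any root $s$ and any order of starting nodes, the total number $N$ of random steps satisfies

$$\mathbb Ez^N=z^{n-1}\frac{\det(I-P_{-s})}{\det(I-zP_{-s})},\qquad0<z\le1. \tag{8}$$

Fix $s$ and draw $u\sim\pi$. Run Wilson's algorithm with root $s$, starting the first walk at $u$; this walk is empty if $u=s$. Let $Z_s$ be the number of steps taken *after* the first walk ends.

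**Lemma 4.3.** *For every $s$, we have $\mathbb EZ_s=K$ and $\mathbb EZ_s^2\le2W_s^2$.*

*Proof.* Let $Q=(I-P_{-s})^{-1}$. Put $z=e^x$ in (8), take logarithms, and differentiate twice at $x=0$. This gives $\mathbb EN=\operatorname{Tr}Q=W_s$ and $\operatorname{Var}N=\operatorname{Tr}Q^2-\operatorname{Tr}Q$.

The entry $Q_{ij}$ is the expected number of visits to $j$ by a walk from $i$ before it hits $s$. Hence $0\le Q_{ij}\le Q_{jj}$, and $\operatorname{Tr}Q^2=\sum_{i,j}Q_{ij}Q_{ji}\le W_s^2$. Since $0\le Z_s\le N$, we get $\mathbb EZ_s^2\le2W_s^2$.

The first walk has expected length $H_s$, so $\mathbb EZ_s=W_s-H_s=K$ by (4). ∎

**Algorithm 3: BranchMC$(G,\epsilon)$**

1. Draw one node $s\sim\pi$.
2. Return the mean $\hat K$ of $\lceil10^6\epsilon^{-2}\rceil$ independent copies of $Z_s$.

**Theorem 4.4.** *For $0<\epsilon\le1/2$, BranchMC has expected running time $O(\epsilon^{-2}K)$, and $|\hat K-K|\le\epsilon K$ with probability at least $24/25$. For $0<\delta\le1/2$, the median of $O(\log(1/\delta))$ independent runs has failure probability at most $\delta$.*

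*Proof.* By (3) and (4), $\mathbb E_{s\sim\pi}W_s=2K$. Each copy of $Z_s$ thus has expected cost $O(K)$, including the sampling of $u$.

By Markov's inequality, $W_s\le100K$ with probability at least $49/50$. Given such a root, Lemma 4.3 shows that $\hat K$ has mean $K$ and variance at most $\epsilon^2K^2/50$. Chebyshev's inequality gives the error bound. The claim about the median follows from Hoeffding's inequality. ∎

### 4.3 The Combined Algorithm

**Theorem 4.5 (main theorem).** *Let $G$ be a strongly connected digraph, and let $\epsilon,\delta\in(0,1/2]$. Suppose that a number $T\ge\max\{2,\theta\}$ is given; any $T\ge\max\{2,1/(1-\lambda)\}$ qualifies. Then one can compute $\hat K$ with $\Pr(|\hat K-K|\le\epsilon K)\ge1-\delta$ in worst-case time*

*(a) $O\big(\epsilon^{-2}\,T\log T\,\log(1/\delta)\big)$, if $n\ge T\log^4(1/\epsilon)$;*

*(b) $O\big(\epsilon^{-2}\,T\,(\log T+\log^4(1/\epsilon))\log(1/\delta)\big)$, for every $n$.*

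*Proof.* It suffices to describe one trial that succeeds with probability at least $22/25$, and to return the median of $O(\log(1/\delta))$ independent trials. Let $C'$ be a large constant.

(a) Condition (6) holds because $4K\ge n$. Run CreditMC with time limit $C'\epsilon^{-2}T\log T$, and return $0$ if the limit is reached. By Theorem 4.2 and Markov's inequality, this trial fails with probability at most $2/25$.

(b) Run BranchMC with time limit $C'\epsilon^{-2}T\log^4(1/\epsilon)$. If it finishes, return its answer. Otherwise run the trial from (a).

If (6) fails, Theorem 4.4 and Markov's inequality show that BranchMC finishes with a correct answer with probability at least $23/25$. If (6) holds, BranchMC returns a wrong answer with probability at most $1/25$, and the trial from (a) fails with probability at most $2/25$. ∎

## 5 Lower Bound

We now allow stronger access to $G$. A *neighbourhood query* names a node and receives the sets of its in-neighbours and out-neighbours. One such query can simulate a random step, a degree query, or an adjacency query.

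### 5.1 Construction of the Digraphs

Fix an integer $g\ge3$, and put $p=2^{-g}$ and $\rho=1-p$. A *block* has $2g-1$ nodes, of types $x_0,\dots,x_{g-1},y_1,\dots,y_{g-1}$. Its edges are

$$x_i\to x_{i+1},\quad x_i\to y_{i+1}\quad(0\le i\le g-2),\qquad y_i\to y_{i+1}\quad(1\le i\le g-2).$$

A *ring of length $k$* consists of $k$ blocks in cyclic order. The nodes $x_{g-1}$ and $y_{g-1}$ of each block point to the node $x_0$ of the next block.

A *ring digraph* consists of disjoint rings and one hub $o$. Every node of type $x_{g-1}$ points to $o$, and $o$ points to all nodes of types $x_0,y_1,\dots,y_{g-1}$. This digraph is simple and strongly connected.

A walk at $x_0$ reaches $o$ after exactly $g$ steps with probability $p$. Otherwise it is then at the next $x_0$.

**Lemma 5.1.** *Every ring digraph satisfies $1/(1-\lambda)\le2g2^g$ and*

$$K=n-1-H_o+\sum_{\text{rings}}\frac{gk\rho^k}{1-\rho^k},$$

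*where $k$ is the length of the ring and $H_o\ge0$ depends only on $g$. Every summand lies in $[0,g2^g]$, and it is at least $g2^g/2$ if $k\le2^{g-1}$.*

The proof is in Appendix A.1.

Let $0<\epsilon\le1/100$, and let $R\ge1/\epsilon$ be an integer. Put

$$B=4g2^gR,\qquad\eta=\lceil90\epsilon R\rceil/R\in[90\epsilon,100\epsilon].$$

Call the $g$ lengths $1,2,4,\dots,2^{g-1}$ *short*. The digraph $G_0$ has $R$ rings of each short length, and $G_1$ has $(1+\eta)R$ rings of each short length. In each digraph, one further *long* ring brings the total number of blocks to $B$. This ring has at least $B/2$ blocks. Both digraphs have $n=(2g-1)B+1$ nodes.

Write $u=g2^g$. By Lemma 5.1,

$$K(G_0)\le8guR+(gR+1)u\le10guR.$$

Since $g\eta R\ge6$, the same lemma gives

$$K(G_1)-K(G_0)\ge\frac{g\eta Ru}2-u\ge\frac{g\eta Ru}3\ge3\epsilon K(G_0). \tag{9}$$

### 5.2 Query Complexity

We name the nodes at random. The hub has a fixed name. The $B$ nodes of each type receive the names $(\text{type},1),\dots,(\text{type},B)$ in uniformly random order, independently for different types.

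**Lemma 5.2.** *Let $0<\delta\le1/10$, and let $q\ge1$ be an integer with $B\ge4q^2(2^g+4q+1)/\delta$. Suppose that an algorithm distinguishes randomly named copies of $G_0$ and $G_1$ with at most $q$ neighbourhood queries, and errs with probability at most $\delta$ on each. Then*

$$q\ge\frac{g^22^g}{2\eta^2}\ln\frac1{5\delta}.$$

The proof is in Appendix A.2. It rests on the fact that a ring of length $k$ cannot be told from a longer ring until about $gk$ queries have been spent on it.

**Theorem 5.3.** *There is an absolute constant $c>0$ with the following property. Let $T\ge48$, $0<\epsilon\le1/100$ and $0<\delta\le1/10$. For infinitely many $n$, every algorithm that estimates $K$ to relative error $\epsilon$, with probability at least $1-\delta$, on all simple strongly connected $n$-node digraphs with $1/(1-\lambda)\le T$ makes at least*

$$c\,\epsilon^{-2}\,T\log T\,\log(1/\delta)$$

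*neighbourhood queries in the worst case.*

*Proof.* Let $g$ be the largest integer with $2g2^g\le T$. Then $g\ge3$, $T<6g2^g$ and $\log T\le3g$. Hence $g^22^g\ge T\log T/18$. Put

$$q_0=\frac{g^22^g}{2\cdot10^4\,\epsilon^2}\ln\frac1{5\delta}=\Omega\big(\epsilon^{-2}T\log T\log(1/\delta)\big).$$

Take any integer $R\ge1/\epsilon$ large enough that the condition on $B$ in Lemma 5.2 holds for all $q\le q_0$.

By Lemma 5.1, both $G_0$ and $G_1$ satisfy $1/(1-\lambda)\le T$. By (9), $(1-\epsilon)K(G_1)>(1+\epsilon)K(G_0)$. The algorithm therefore distinguishes the two digraphs with error probability at most $\delta$. It cannot do so without a query. Since $\eta\le100\epsilon$, Lemma 5.2 rules out every query bound $q$ with $1\le q<q_0$. ∎

For large $R$, these digraphs satisfy $n\ge T\log^4(1/\epsilon)$. Thus Theorem 4.5(a) is optimal up to a constant factor in $T$, $\epsilon$ and $\delta$ simultaneously.

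## 6 Related Work

**Sublinear estimation of spectral sums.** Return probabilities from random starting nodes have been used to count spanning trees [12], to approximate spectra [4], and to estimate traces of matrix polynomials [7]. Algorithm 1 builds on this estimator by making the length of a walk depend on its returns. Doubling a budget while halving its probability comes from the component-counting algorithm of Chazelle, Rubinfeld and Trevisan [2] and from randomized truncation in Monte Carlo [17]. The new ingredients here are the credit rule and its exact correction by the cycle lemma.

**Other spanning tree-based methods.** Loop-erased walks are used to estimate Kemeny's constant in [11, 20, 21]. Li, Liao, Li and Wang [9] point out that these methods lack good variance bounds. For undirected graphs they give a 2-forest estimator that uses $O(\epsilon^{-2}\Delta^2\bar d^2)$ trees, where $\bar d$ is the average degree. BranchMC uses $O(\epsilon^{-2})$ trees on any strongly connected digraph. Its analysis is a short combination of (4) with the results of [13, 16].

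**Laplacian solver-based methods.** Xu et al. [22] combine trace estimation with an undirected Laplacian solver, and nearly linear-time solvers also exist for digraphs [3]. These methods read every edge. They can be preferable when the relaxation time is very large.

**Query lower bounds.** Reductions from distinguishing two coins appear in [2]. Palit, Pallavoor, Raskhodnikova and Varma [15] use many small cycles and one large cycle to obtain a logarithmic factor in a lower bound for testing connectedness. Our instances have the same overall shape. The blocks and the hub convert the number of rings into Kemeny's constant while controlling the spectrum.

## 7 Conclusion

Given a bound $T$ on the relaxation time, estimating Kemeny's constant of large strongly connected digraphs has worst-case complexity $\Theta(\epsilon^{-2}T\log T\log(1/\delta))$, in the parameter range of Theorem 5.3. Without spectral information, expected time $O(\epsilon^{-2}K\log(1/\delta))$ suffices. We leave open whether the term $\log^4(1/\epsilon)$ in Theorem 4.5(b) can be removed for small $n$, and whether the factor $\log T$ is necessary for undirected graphs.

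## References

[1] D. Aldous and J. Fill. *Reversible Markov Chains and Random Walks on Graphs.* Monograph, 2002.

[2] B. Chazelle, R. Rubinfeld, and L. Trevisan. Approximating the minimum spanning tree weight in sublinear time. *SIAM J. Comput.* 34, 2005.

[3] M. B. Cohen, J. Kelner, R. Kyng, J. Peebles, R. Peng, A. B. Rao, and A. Sidford. Solving directed Laplacian systems in nearly-linear time through sparse LU factorizations. *FOCS*, 2018.

[4] D. Cohen-Steiner, W. Kong, C. Sohler, and G. Valiant. Approximating the spectrum of a graph. *KDD*, 2018.

[5] P. Dagum, R. Karp, M. Luby, and S. Ross. An optimal algorithm for Monte Carlo estimation. *SIAM J. Comput.* 29, 2000.

[6] A. Dvoretzky and Th. Motzkin. A problem of arrangements. *Duke Math. J.* 14, 1947.

[7] R. Edenhofer, A. Hasegawa, and F. Le Gall. Dequantization and hardness of spectral sum estimation. arXiv:2509.20183.

[8] M. B. Giles. Multilevel Monte Carlo path simulation. *Oper. Res.* 56, 2008.

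[9] C. Li, M. Liao, R.-H. Li, and G. Wang. Scalable and provable Kemeny constant computation on static and dynamic graphs: a 2-forest sampling approach. arXiv:2511.16356.

[10] S. Li, X. Huang, and C.-H. Lee. An efficient and scalable algorithm for estimating Kemeny's constant of a Markov chain on large graphs. *KDD*, 2021.

[11] M. Liao, R.-H. Li, Q. Dai, H. Chen, and G. Wang. Scalable algorithms for Laplacian pseudo-inverse computation. arXiv:2311.10290.

[12] R. Lyons and S. Oveis Gharan. Sharp bounds on random walk eigenvalues via spectral embedding. arXiv:1211.0589.

[13] P. Marchal. Loop-erased random walks, spanning trees and Hamiltonian cycles. *Electron. Commun. Probab.* 5, 2000.

[14] C. D. Meyer. The role of the group generalized inverse in the theory of finite Markov chains. *SIAM Rev.* 17, 1975.

[15] D. Palit, R. K. S. Pallavoor, S. Raskhodnikova, and N. Varma. Testing connectedness and edge connectedness. arXiv:2610.21299.

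[16] J. G. Propp and D. B. Wilson. How to get a perfectly random sample from a generic Markov chain and generate a random spanning tree of a directed graph. *J. Algorithms* 27, 1998.

[17] C.-H. Rhee and P. W. Glynn. Unbiased estimation with square root convergence for SDE models. *Oper. Res.* 63, 2015.

[18] A. B. Tsybakov. *Introduction to Nonparametric Estimation.* Springer, 2009.

[19] D. B. Wilson. Generating random spanning trees more quickly than the cover time. *STOC*, 1996.

[20] H. Xia and Z. Zhang. Fast computation of Kemeny's constant for directed graphs. *KDD*, 2024. arXiv:2409.05471.

[21] H. Xia and Z. Zhang. Efficient approximation of Kemeny's constant for large graphs. *SIGMOD*, 2024.

[22] W. Xu, Y. Sheng, Z. Zhang, H. Kan, and Z. Zhang. Power-law graphs have minimal scaling of Kemeny constant for random walks. *WWW*, 2020.

## Appendix A: Proofs of Lemmas

### A.1 Proof of Lemma 5.1

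*Kemeny's constant.* From $o$, the walk first reaches a node of type $x_0$ after $U$ steps, where $U$ is uniform on $\{1,\dots,g\}$. Its return time to $o$ is therefore $\tau=U+g\Gamma$, where $\Gamma$ is an independent geometric variable on $\{1,2,\dots\}$ with parameter $p$. The renewal formula $H_o=\mathbb E[\tau(\tau-1)]/(2\mathbb E\tau)$ shows that $H_o$ depends only on $g$.

Deleting one node of type $x_0$ makes a ring of length $k$ acyclic. A first return to that node within the ring takes exactly $gk$ steps and has probability $\rho^k$. Taking the Schur complement onto one such node in each ring gives

$$\det(I-zP_{-o})=\prod_{\text{rings}}\big(1-(\rho z^g)^k\big). \tag{10}$$

Logarithmic differentiation at $z=1$ yields $W_o=n-1+\sum_{\text{rings}}gk\rho^k/(1-\rho^k)$. The formula for $K$ now follows from (4).

The bounds on the summands follow from $kp\rho^k\le1-\rho^k\le kp$, together with $\rho^k\ge1-kp\ge1/2$ for $k\le2^{g-1}$.

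*Spectrum.* Suppose that an eigenvalue $\lambda_i\ne1$ satisfies $|\lambda_i|^g>1-p/2$, and put $z=1/\lambda_i$. Then

$$1\le|z|^g<\frac1{1-p/2}<\frac1\rho.$$

By (10), the matrix $zP_{-o}$ has spectral radius less than $1$. The Schur complement onto $o$ gives

$$0=\det(I-zP)=\det(I-zP_{-o})\,(1-\mathbb Ez^\tau).$$

Hence $\mathbb Ez^\tau=1$. With $\phi_g(z)=(z+\dots+z^g)/g$, this equation reads

$$z^g\big(\rho+p\,\phi_g(z)\big)=1. \tag{11}$$

Equivalently, $1-z^g=pz^g(\phi_g(z)-1)$. Since $|z^i-1|\le g|z|^{g-1}|z-1|$ for $1\le i\le g$, we obtain

$$|\phi_g(z)|=\frac{|z|\,|1-z^g|}{g\,|1-z|}=\frac{p|z|^{g+1}}g\cdot\frac{|\phi_g(z)-1|}{|z-1|}\le p|z|^{2g}\le\frac p{(1-p/2)^2}<\frac12.$$

Now (11) implies $1\le|z|^g(1-p/2)<1$, a contradiction. Therefore $\lambda\le(1-p/2)^{1/g}\le1-p/(2g)$. ∎

### A.2 Proof of Lemma 5.2

By fixing its random choices, we may assume that the algorithm is deterministic and that its two error probabilities sum to at most $2\delta$. The answer to a query at the hub is known in advance, so we assume that no such query is made.

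Call a query *fresh* if its name has appeared in no earlier query or answer. Each fresh query opens an *exploration*. Any other query belongs to the exploration in which its name first appeared.

*Step 1: independent rings.* Put $\alpha_0=R/B=1/(4g2^g)$ and $\alpha_1=(1+\eta)\alpha_0$. In ideal experiment $a\in\{0,1\}$, each exploration takes place in its own ring, of independent random length $\kappa$. Each short length $k$ has probability $k\alpha_a$. With the remaining probability $\kappa=\infty$, which means a two-sided infinite chain of blocks. Newly seen nodes receive uniformly random unused names of their types.

We couple this experiment with the one on $G_a$ by revealing names only when needed. In $G_a$, given the past, a fresh name belongs to a uniformly random unnamed node of its type. Locate it by drawing a uniform block, and draw again if the relevant node already has a name. The first draws are independent. Use the ring of the first draw to define $\kappa$, with the long ring corresponding to $\infty$.

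An exploration stays within $q$ blocks of its start, and the long ring has more than $2q+1$ blocks. The two experiments therefore agree unless two first draws lie in the same short ring, or within $2q$ blocks of each other in the long ring. This has probability at most

$$q^2(2^g+4q+1)/B\le\delta/4.$$

Hence the error probabilities in the two ideal experiments sum to at most $5\delta/2$.

*Step 2: reduction to tests.* In the infinite chain, give the nodes $x_i$ and $y_i$ of block $j$ the height $gj+i$. Every edge of the chain raises the height by one. A ring of length $k$ is the quotient of the chain by the shift through $gk$ heights.

The heights seen in the first $m$ queries of an exploration differ by at most $m+1$. Thus a ring of length $k$ gives the same answers as the infinite chain to the first $gk-2$ queries.

We add the following information to the transcript. For each short $k$, just before query number $gk-1$ of an exploration, a *test* reveals whether $\kappa=k$. The test is omitted if an earlier test in that exploration was positive.

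After a positive test, the ring is known. As long as all tests are negative, the answers are those of the infinite chain. So, given the enlarged transcript, each answer has the same law in both experiments and carries no further information about the ring lengths. In experiment $a$, a test for length $k$ is positive with conditional probability

$$\beta_a=\frac{k\alpha_a}{1-(k-1)\alpha_a},$$

because the short lengths below $k$ sum to $k-1$.

*Step 3: information per query.* We have $k\alpha_1\le1/(4g)\le1/12$. Consequently

$$0\le\beta_1-\beta_0\le(12/11)^2\,k\alpha_0\eta,\qquad k\alpha_0\le\beta_1\le1/11.$$

The Kullback–Leibler divergence of this test, in natural units, is at most

$$\frac{(\beta_1-\beta_0)^2}{\beta_1(1-\beta_1)}\le2k\alpha_0\eta^2.$$

In an exploration with $m\ge1$ queries, the tested lengths are distinct powers of two, each at most $(m+1)/g$. Their sum is at most $4m/g$. By the chain rule, the divergence $D$ between the two enlarged transcripts satisfies

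$$D\le\frac{8\alpha_0\eta^2q}g=\frac{2\eta^2q}{g^22^g}.$$

The Bretagnolle–Huber inequality [18, Chapter 2] states that the two error probabilities of any decision rule sum to at least $e^{-D}/2$. By Step 1, $e^{-D}\le5\delta$. Combining the two bounds on $D$ proves the lemma. ∎
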